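# Can a Random Class Split Replace Labels in Out-of-Distribution Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) detectors trained without labels can be blind to the features that define the classes. Yang, Yu and Desell proved this for information bottleneck representations, and proposed to test for it by holding out a random quarter of the classes. Their theory does not say whether every efficient unlabeled detector must fail. We answer this question in their independent-factor model when the factors are mixed linearly and the label factor has bounded dimension. I) For Gaussian factors, a random split of $K$ classes reveals the label features with probability $1-\tilde O(K^{-1/2})$. Whenever the labels have a signal of constant strength at order $t\ge2$, an unlabeled detector needs only $\mathrm{poly}(K)\,\tilde O(d^{t/2})$ samples in dimension $d$. This is the exponent of supervised learning. II) For arbitrary subgaussian factors, random splits permit unlabeled detection in polynomial time whenever low-order class moments reveal the label factor. III) Randomness is necessary. Under a standard lattice assumption, there is a dataset on which almost every split is easy, while one split reduces every efficient unlabeled detector to chance. The proof of I) combines an anticoncentration inequality for class splits with a rigidity theorem for linear spaces of polynomials.

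## 1 Introduction

A classifier in a safety-critical system will eventually receive inputs from classes it was never taught. OOD detection aims to reject them. Since annotation is expensive, many detectors are trained on unlabeled in-distribution (ID) data alone (Sehwag et al., 2021).

Yang, Yu and Desell (2025) identified a danger in this practice. Suppose an input consists of two independent factors, with the label determined by one and the self-supervised task by the other. A minimal sufficient representation for that task then carries no label information. They call this *label blindness*. To expose it they introduced the *Adjacent OOD benchmark*, which randomly divides the classes of one dataset into ID and OOD classes.

Their theorem concerns a task that ignores the label factor by assumption. A better algorithm might find that factor in the unlabeled data. We therefore ask: *what can an efficient detector achieve with labels that no efficient detector can achieve without them?*

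The answer depends on how the split is chosen. Removing classes changes the input distribution, and the change involves only the label factor. For a chosen split, the contributions of different classes can cancel in every efficiently computable statistic. We show that a random split almost always prevents such cancellation. This is easy to see for one fixed statistic. The difficulty is that features must be found in stages. The statistics needed at one stage depend on the features found earlier, which depend on the same split.

Our contributions are as follows.

- **The Label Leakage Theorem.** For Gaussian factors and a random split, unlabeled data reveal the label factor with the same power of the dimension as labeled data. The probability of a bad split is optimal up to logarithms.
- **Leakage for arbitrary factors.** A polynomial-time guarantee holds for subgaussian factors with unknown distributions and an unknown invertible mixing matrix.
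- **Label blindness for all efficient detectors.** A chosen split can make labels cryptographically necessary. Success on random splits therefore does not certify safety on a particular split.

## 2 Preliminaries

### 2.1 Labeled and Unlabeled Adjacent OOD Detection

An input is $x=A(x_1,x_2)\in\mathbb R^d$, where $A$ is an unknown invertible matrix and $d\ge3$. The label $y$ is uniform on $K$ classes. The *label factor* is $x_2\in\mathbb R^r$, and the *nuisance* $x_1$ is independent of $(x_2,y)$. Both factors have mean zero and identity covariance. The label may be a deterministic or a random function of $x_2$. We treat $r$ as a constant and count running time in real arithmetic.

In a *Gaussian model*, $x\sim N(0,I_d)$ and $x_2=Wx$, where $W$ is unknown and has orthonormal rows. The individual classes can have any shape. Before the split, unlabeled inputs contain no information about $W$.

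For $K$ divisible by 4, a *split* is a set $S$ of $3K/4$ classes. The ID distribution is the law of $x$ given $y\in S$, and the OOD distribution is its law given $y\notin S$. The Adjacent OOD benchmark draws $S$ uniformly. A labeled detector trains on ID pairs $(x,y)$, while an unlabeled detector sees only ID inputs.

Let $\nu_S(\tau)$ be the probability that an OOD value of $x_2$ lies within distance $\tau$ of the support of the ID values of $x_2$. If $y$ is a function of $x_2$ and the class boundaries have probability zero, then $\nu_S(\tau)\to0$ as $\tau\to0$.

**Definition 2.1 (Accuracy).** A detector is *$(\varepsilon,\tau)$-accurate* if it rejects an ID input with probability at most $\varepsilon$ and accepts an OOD input with probability at most $\varepsilon+\nu_S(\tau)$. These probabilities include the randomness of training.

### 2.2 What Labels Can Reveal

Suppose a supervised learner in a Gaussian model has found a subspace $U\subset\mathbb R^r$. Take orthonormal coordinates adapted to $U\oplus U^\perp$. Let $\mathcal H_U(t,J_0)$ be the span of the Hermite monomials of total degree at most $J_0$ whose degree in the $U^\perp$ variables is between $1$ and $t$. A correlation between the label and such a function points to a new direction.

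**Definition 2.2 (Visibility).** The labels are *$(t,J_0,\gamma)$-visible* if every proper subspace $U$, including $\{0\}$, has some $h\in\mathcal H_U(t,J_0)$ with
$$\mathbb E\,h(x_2)^2=1,\qquad \mathbb E\big|\mathbb E[h(x_2)\mid y]\big|\ge\gamma .$$

The least $t$ for which this holds with some $J_0$ and $\gamma>0$ is the *generative leap exponent* $k^\star$ of Damian, Lee and Bruna (2025). They define it along a greedy chain of subspaces. The definitions agree because a chain with leaps at most $t$ cannot leave a subspace where all these tests vanish, and because the set of subspaces is compact. They show that $O(d^{\max(1,k^\star/2)})$ labeled samples suffice to recover the row space of $W$, and that low-degree polynomial methods cannot improve the exponent.

Subdividing classes preserves visibility with the same parameters, by Jensen's inequality. The parameters can therefore stay fixed as $K$ grows.

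## 3 Guaranteed OOD Detection Without Labels

This section states the main theorem and the two results that support it. All proofs are in Appendix C.

### 3.1 Label Leakage Theorem

**Theorem 3.1 (Label Leakage).** *Fix $r$, $t\ge2$, $J_0$ and $\gamma>0$. There are a constant $C$ and an unlabeled algorithm with the following property. In every Gaussian model with $(t,J_0,\gamma)$-visible labels, all but a fraction $C(\log K)^C/\sqrt K$ of the splits are good. On a good split, for any $\varepsilon,\tau\in(0,1/2)$, the algorithm uses*
$$n=\Big(\frac{K}{\varepsilon\tau}\Big)^{C}d^{\,t/2}(\log d)^C$$
*ID inputs and polynomial time, and it returns:*

1. *a projection within $\varepsilon$ of $W^\top W$ in operator norm, with probability at least $1-\varepsilon$;*
2. *an $(\varepsilon,\tau)$-accurate detector.*

Taking $t=\max(2,k^\star)$ gives the supervised exponent. The algorithm is told nothing about the class shapes or the split. The proof is in Appendix C.3.

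The algorithm can get stuck only when an explicit polynomial in the ID moments is close to zero. Our first supporting result says that a random split avoids such a zero set, unless the zero set contains an affine space close to the classes themselves.

**Lemma 3.2 (Genericity of Random Splits).** *Fix a polynomial $p$ of degree $\Delta$ on $\mathbb R^D$ and numbers $B,\beta>0$. There is a constant $C$ with the following property. Let $m_1,\dots,m_K\in\mathbb R^D$ satisfy $\operatorname{avg}_c\|m_c\|^2\le B^2$. Suppose $p$ does not vanish identically on any affine subspace $\mathcal A$ with $\operatorname{avg}_c\operatorname{dist}(m_c,\mathcal A)\le\beta$. Then, for a uniform split $S$ and $m_S=\operatorname{avg}_{c\in S}m_c$,*
$$\Pr\big[\,|p(m_S)|\le K^{-\Delta}/C\,\big]\le C(\log K)^C/\sqrt K .$$

The proof is in Appendix C.1.

It remains to rule out a whole linear family of class mixtures on which the algorithm gets stuck. Different mixtures might get stuck at different subspaces, whereas visibility only forbids a common one. We encode the Hermite moments of a mixture as a polynomial $G$ on $\mathbb R^r$. Call a subspace $U$ *closed* for $G$ if, in adapted coordinates, no monomial of $G$ has degree between $1$ and $t$ in the $U^\perp$ variables.

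**Theorem 3.3 (Rigidity of Closed Subspaces).** *Let $t\ge2$. Let $\mathcal L$ be a finite-dimensional linear space of polynomials on $\mathbb R^r$, each of which has a proper closed subspace. Then there are one proper subspace $U_0$ and a linear map $\Pi$ from $\mathcal L$ to polynomials such that, for every $G\in\mathcal L$:*

1. *every monomial of $G-\Pi G$ has degree greater than $t$ in the $U_0^\perp$ variables;*
2. *every monomial of $\Pi G$ has degree at most $r$ in those variables;*
3. *$\Pi G=G\circ P$ for an orthogonal projection $P$, which may depend on $G$.*

The proof is in Appendix C.2. In our application, part 3 makes $\Pi G$ approximately the Hermite expansion of a bounded function. Bounded polynomials are constant, so part 2 forces $\Pi G$ to depend very little on $U_0^\perp$. Part 1 then shows that even a supervised learner would be stuck at $U_0$.

If class frequencies can vary continuously, no large number of classes is needed.

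**Corollary 3.4 (Leakage from Generic Frequencies).** *Fix a joint law of $(x_2,y)$ in the Gaussian model, with any $K\ge2$ and $k^\star<\infty$. Reweight the classes by a probability vector $w$. For all $w$ outside a proper algebraic subset of the simplex, the row space of $W$ can be recovered to any fixed accuracy in polynomial time from $\tilde O(d^{\max(1,k^\star/2)})$ unlabeled inputs.*

### 3.2 Leakage for Arbitrary Factors

**Theorem 3.5 (Leakage Without Gaussianity).** *Fix $r,t,\gamma>0$ and $\sigma$. Suppose that both factors are $\sigma$-subgaussian in every direction. Suppose also that each unit vector $v\in\mathbb R^r$ has some $j\le t$ with*
$$\mathbb E\Big|\,\mathbb E[\langle v,x_2\rangle^j\mid y]-\mathbb E\langle v,x_2\rangle^j\Big|\ge\gamma. \tag{1}$$
*There are a constant $C=C(r,t,\gamma,\sigma)$ and an unlabeled detector, using $(dK/\varepsilon\tau)^C$ time and samples, that is $(\varepsilon,\tau)$-accurate on all but a fraction $C(\log K)^C/\sqrt K$ of the splits.*

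The proof is in Appendix C.4. For $t=1$, condition (1) says that the class means vary in every direction of the label factor, as linear discriminant analysis requires. The nuisance may have clusters of its own, and $A$ may be arbitrarily ill-conditioned.

### 3.3 Label Blindness for a Chosen Split

**Theorem 3.6 (Computational Label Blindness).** *Let $K\le\mathrm{poly}(d)$ be divisible by 8. There are a Gaussian model with $r=1$ and uniformly random $W$, and a split $S^\star$, such that:*

1. *the labels are a function of $x_2$ and are $(1,1,3/4)$-visible, and $\nu_S(\tau)=O((K+\sqrt d)\tau)$ for every split $S$;*
2. *on $S^\star$, a labeled detector makes both errors at most $\varepsilon$ in time $\mathrm{poly}(d/\varepsilon)$;*
3. *under the continuous LWE assumption of Appendix B, every polynomial-time unlabeled detector has expected AUROC $1/2+o(1)$ on $S^\star$.*

The proof is in Appendix C.5. It is a short adaptation of the constructions of Bruna et al. (2021) and Song et al. (2021). Its role is to show that Theorem 3.1 cannot hold for every split.

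### 3.4 Distinctions from Earlier Results

The theorem of Yang et al. (2025) assumes a surrogate task that depends only on $x_1$. Our algorithms choose their statistics from the filtered data, so the results are consistent. Their filtering lemma says that removing classes preserves the independence of the factors. We use that fact, and show that random removal also makes the label factor identifiable by an efficient algorithm.

Damian et al. (2025) reach the exponent $\max(1,k^\star/2)$ with labels. Our estimator follows their sequential spectral approach. The new step is to prove that a single unlabeled mixture has a signal of the required order at every stage.

### 3.5 Theoretical Implications

The failure probability in Theorem 3.1 is optimal up to logarithms. Let $r=1$, let $8$ divide $K$, and let $y$ consist of the sign of $x_2$ and an independent uniform index in $\{1,\dots,K/2\}$. These labels are $(1,1,3/4)$-visible. With probability $\Theta(K^{-1/2})$ the split keeps equally many classes of each sign. The ID distribution is then exactly $N(0,I_d)$, and $W$ cannot be recovered.

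Some polynomial factor in $K$ is also necessary. On a typical split in this example, the ID density relative to the Gaussian is $1+a\operatorname{sign}(x_2)$ with $a=O(K^{-1/2})$. Distinguishing it from the Gaussian takes $\Omega(K)$ samples.

## 4 Benchmarking with Random and Chosen Splits

Apply Theorem 3.1 to the dataset of Theorem 3.6, with $\tau=\varepsilon/(K+\sqrt d)$. We obtain an efficient unlabeled detector whose AUROC, averaged over random splits, is $1-O(\varepsilon)-\tilde O(K^{-1/2})$. On $S^\star$ it performs at chance, as does every other efficient unlabeled detector.

The Adjacent OOD benchmark therefore tests whether a particular method uses the signal left by the split. In our models, poor results on the benchmark do not show that labels are necessary. Good results do not show that a specified deployment is safe. A benchmark for the latter purpose should also include chosen splits, such as splits whose low-order ID moments match those of the full dataset.

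## 5 Related Work

**Labels in OOD detection.** Du, Sun and Li (2024) compare labeled and unlabeled spectral representations. Fang et al. (2024) study the statistical learnability of OOD detection. Neither work compares the computational cost of labeled and unlabeled detection. Our final scoring step is a nearest neighbor rule, as in Sun et al. (2022).

**Learning from filtered Gaussians.** Kontonis et al. (2019) learn truncated Gaussians with a cost governed by the surface area of the truncation set. Moment matching gives statistical query lower bounds for such problems (Diakonikolas et al., 2017, 2024). Diakonikolas et al. (2026) study multi-index models with positive examples, where the exponent is governed by how many Gaussian moments a worst-case positive distribution can match. We show that random unions of classes avoid this worst case.

**Unsupervised recovery.** Vempala and Xiao (2011) separate independent subspaces under an assumption that certain moments are non-Gaussian. Theorem 3.5 derives its nondegeneracy from the split. It then uses a random contraction, a standard tool in independent component analysis (Goyal et al., 2014). Smoothed analyses of mixtures perturb the components (Bhaskara et al., 2014; Ge et al., 2015), while our classes remain fixed. Methods based on label shift use several datasets with different class proportions (Roberts et al., 2022; Bonnet-Guerrini et al., 2026), while we use one.

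**Anticoncentration.** Lemma 3.2 is a polynomial Littlewood–Offord inequality, related to the geometric bounds of Fox, Kwan and Spink (2023). The idea of deriving such inequalities from Kane's (2014) sensitivity bound appears in Meka, Nguyen and Vu (2016).

## 6 Discussion

### 6.1 Impact on Future Research

Our constants come from compactness arguments, and the power of $K$ is not explicit. Finding that power would determine how much labels save on random splits. Nonlinear mixing and label factors of growing dimension remain open.

### 6.2 Impact on Real World Problems

The guarantees for random splits require many classes. They do not cover a task with seven facial expressions, and they make no claim about the features learned by existing self-supervised methods. They suggest that unlabeled detection is most plausible when the known classes resemble a random selection from a large, fine-grained collection.

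## 7 Conclusion

In the Gaussian independent-factor model, whether labels can be ignored depends on how the unknown classes arise. On a chosen split, labels can separate polynomial time from cryptographic hardness. On a random split of many visible classes, unlabeled data attain the supervised exponent in the dimension.

## References

- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
- A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.
- R. Bonnet-Guerrini, J. Ioannou-Nikolaides, T. Petersen and V. Piuri. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943, 2026.
- J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters, 2001.
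- A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. COLT, 2024.
- I. Diakonikolas, G. Iakovidis, D. Kane and M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
- X. Du, Y. Sun and Y. Li. When and how does in-distribution label help out-of-distribution detection? ICML, 2024.
- Z. Fang, Y. Li, F. Liu, B. Han and J. Lu. On the learnability of out-of-distribution detection. JMLR, 2024.
- J. Fox, M. Kwan and H. Spink. Geometric and o-minimal Littlewood–Offord problems. Annals of Probability, 2023.
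- R. Ge, Q. Huang and S. Kakade. Learning mixtures of Gaussians in high dimensions. STOC, 2015.
- N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. STOC, 2014.
- D. Kane. The correct exponent for the Gotsman–Linial conjecture. Computational Complexity, 2014.
- V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS, 2019.
- R. Meka, O. Nguyen and V. Vu. Anti-concentration for polynomials of independent random variables. Theory of Computing, 2016.
- M. Roberts, P. Mani, S. Garg and Z. Lipton. Unsupervised learning under latent label shift. NeurIPS, 2022.
- V. Sehwag, M. Chiang and P. Mittal. SSD: a unified framework for self-supervised outlier detection. ICLR, 2021.
- M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
- Y. Sun, Y. Ming, X. Zhu and Y. Li. Out-of-distribution detection with deep nearest neighbors. ICML, 2022.
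- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
- S. Vempala and Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329, 2011.
- H. Yang, Q. Yu and T. Desell. Can we ignore labels in out-of-distribution detection? ICLR, 2025. arXiv:2504.14704.

# Appendix

Throughout, $C$ denotes constants that depend only on the fixed parameters of the statement being proved. For matrices, $\|\cdot\|$ is the operator norm.

## A Properties of Hermite Expansions and Matrix Families

Let $\mathcal P$ be the space of polynomials on $\mathbb R^r$ of degree at most $J$. Give it the rotation-invariant inner product in which monomials are orthogonal and $\|\xi^\alpha\|^2=\alpha!$. For $f\in L^2(N(0,I_r))$ define
$$\mathcal Bf(\xi)=\sum_{|\alpha|\le J}\mathbb E[f\,\mathrm{He}_\alpha]\,\xi^\alpha/\alpha! .$$
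We use the following standard facts.

$(P_1)$ The map $\mathcal B$ commutes with rotations and sends $\mathrm{He}_\alpha$ to $\xi^\alpha$ for $|\alpha|\le J$. If $h$ has degree at most $J$, then $\langle\mathcal Bf,\mathcal Bh\rangle=\mathbb E[fh]$.

$(P_2)$ Let $P$ be the orthogonal projection onto $U$. Then $G\mapsto G\circ P$ is an orthogonal projection of $\mathcal P$, whose kernel consists of the polynomials vanishing on $U$. Also $(\mathcal Bf)\circ P=\mathcal B\big(\mathbb E[f\mid Px_2]\big)$.

$(P_3)$ For a standard Gaussian $x$, the Hermite tensor of order $j$ satisfies $\mathbb E\langle\mathrm{He}_j(x),Q\rangle^2\le j!\,\|Q\|_F^2$. A polynomial $Y(x)$ of degree $j$ with values in a Hilbert space satisfies $\|Y\|_{L^q}\le(q-1)^{j/2}\|Y\|_{L^2}$ for $q\ge2$.

$(P_4)$ Suppose a smooth family $M(\theta)$ of symmetric matrices has maximal rank at $\theta_0$. Then $u^\top(\partial M)(\theta_0)\,u'=0$ for every first derivative $\partial$ and all $u,u'\in\ker M(\theta_0)$. To see this, extend $u'$ smoothly within the kernel and differentiate $Mu'=0$.

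## B Theorems of Previous Work

**Theorem B.1 (Kane, 2014).** *Let $f$ be the sign of a polynomial of degree $\Delta$ on $\{0,1\}^n$, with $n\ge2$. Flipping a uniformly chosen bit of a uniform input changes $f$ with probability at most $C_\Delta(\log n)^{C_\Delta}/\sqrt n$.*

**Theorem B.2 (Tropp, 2016).** *Let $Z=\sum_aY_a$ be a sum of independent centered $d_1\times d_2$ random matrices. Put $\ell=\log(d_1+d_2)$ and $v=\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)$. Then, for an absolute constant $C$,*
$$\mathbb E\|Z\|\le C\sqrt{\ell v}+C\ell\,\big(\mathbb E\max_a\|Y_a\|^2\big)^{1/2}.$$

**Theorem B.3 (Carbery and Wright, 2001).** *A nonzero polynomial $q$ of degree $r$ in a standard Gaussian vector satisfies $\Pr[\,|q|\le s\|q\|_{L^2}]\le Cr\,s^{1/r}$, for an absolute constant $C$.*

**Continuous LWE assumption.** Let $v$ be a uniform unit vector in $\mathbb R^d$, and let $s$ be any inverse polynomial in $d$. Consider samples $(x,b)$ with $x\sim N(0,I_d)$ and
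$$b=2\sqrt d\,\langle v,x\rangle+N(0,s^2)\pmod 1 .$$
No polynomial-time algorithm distinguishes these, with non-negligible advantage, from samples in which $b$ is independent and uniform. Bruna et al. (2021) derive this from the quantum hardness of approximating worst-case lattice problems within polynomial factors. Only Theorem 3.6 uses the assumption.

## C Main Theorems and Proofs

### C.1 Genericity of Random Splits

**Summary.** From any split, a bounded number of random class swaps is likely to reach a split where $p$ is not small. Yet a few swaps rarely change whether $p$ is small. Hence it is rarely small.

*Proof of Lemma 3.2.* We may assume that $K$ exceeds a large constant. Put $k=3K/4$ and $\eta=c_0k^{-\Delta}$, where the constant $c_0>0$ is chosen below. Call $S$ *small* if $|p(m_S)|\le\eta$. A *swap* replaces some $a\in S$ by some $b\notin S$. It adds $\delta/k$ to $m_S$, where $\delta=m_b-m_a$.

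$(C_1)$ *One random swap rarely changes smallness.* Generate a uniform split as follows. Choose $K/4$ random disjoint pairs of classes, keep all unpaired classes, and keep one member of each pair according to a uniform bit. Given the pairs, $m_S$ is affine in the bits. Smallness is therefore a polynomial threshold function of degree at most $2\Delta$. Flipping a random bit performs a uniform swap. By Theorem B.1, it changes smallness with probability at most $C(\log K)^C/\sqrt K$.

$(C_2)$ *A bounded number of swaps represents the classes.* Fix any $S$, and let $\delta$ come from a uniform swap. Then $\|m_S\|\le2B$ and $\mathbb E\|\delta\|^2\le11B^2$. For every linear subspace $V$,
$$\operatorname{avg}_c\operatorname{dist}(m_c,m_S+V)\le2\,\mathbb E\operatorname{dist}(\delta,V). \tag{2}$$
For the classes outside $S$ this follows from Jensen's inequality. For those in $S$, write $m_c-m_S=(m_c-m_{S^c})+(m_{S^c}-m_S)$ and apply Jensen's inequality to each term.

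Draw $q$ disjoint uniform swaps, with vectors $\delta_1,\dots,\delta_q$. For a sufficiently large constant $q$, the following holds with probability at least $1/2$:
$$\operatorname{avg}_i\|\delta_i\|^2\le100B^2,\qquad \mathbb E\operatorname{dist}(\delta,V)\le\operatorname{avg}_i\operatorname{dist}(\delta_i,V)+\beta/8\quad\text{for all }V. \tag{3}$$
Indeed, the swaps can be coupled to independent swaps except with probability $O(q^2/K)$. The first bound follows from Markov's inequality. The second follows from Chebyshev's inequality on a finite net of subspaces, since $\operatorname{dist}(\delta,V)$ is $\|\delta\|$-Lipschitz in the projection onto $V$. We also take $q$ large enough that $10B\sqrt{D\Delta^2/q}\le\beta/16$.

$(C_3)$ *Small values on a cube force small derivatives.* Suppose all $2^q$ splits obtained from subsets of these swaps are small. Put $e_i=\delta_i/k$. We find a set $R$ of at most $D\Delta^2$ indices such that
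$$\big|\nabla^jp(m_S)[e_{i_1},\dots,e_{i_j}]\big|\le C\eta\qquad(0\le j\le\Delta,\ \ i_1,\dots,i_j\notin R). \tag{4}$$

Repeatedly choose, among the remaining vectors, a basis of their span with maximal volume, and remove it. This is a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, each vector still remaining is a combination of that basis with coefficients in $[-1,1]$.

Work through the stages $j=\Delta,\Delta-1,\dots,1$, removing $j$ bases at stage $j$. Choose one vector from each of these $j$ bases. The $j$-fold finite difference of $p$ along the chosen vectors involves only vertices of the cube, so its absolute value is at most $2^j\eta$. By Taylor's formula, it equals the $j$th derivative on those vectors plus a bounded combination of higher derivatives on the same vectors. The higher derivatives are $O(\eta)$ by the earlier stages. So the $j$th derivative is $O(\eta)$ as well, and multilinearity extends this bound to all vectors remaining after stage $j$. The case $j=0$ is the smallness of $S$. This proves (4).

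$(C_4)$ *Under (3), some vertex of the cube is not small.* Suppose otherwise. By (4), all derivatives of $p$ at $m_S$ along the vectors $\delta_i$ with $i\notin R$ are $O(c_0)$, including the derivative of order zero. The tuple $(m_S,(\delta_i)_{i\notin R})$ ranges over a bounded set of bounded dimension.

By compactness, for small enough $c_0$ there is a tuple $(m',(\delta_i')_{i\notin R})$ at which all these derivatives vanish, with each vector moved by at most $\beta/16$. Then $p$ vanishes on $m'+V$, where $V=\operatorname{span}(\delta'_i)$. By Cauchy–Schwarz,
$$\operatorname{avg}_i\operatorname{dist}(\delta_i,V)\le\beta/16+10B\sqrt{|R|/q}\le\beta/8 .$$
Now (2) and (3) give $\operatorname{avg}_c\operatorname{dist}(m_c,m'+V)\le\beta/2+\beta/16<\beta$. This contradicts the hypothesis.

$(C_5)$ *Conclusion.* Let $S$ be uniform. By $(C_2)$ and $(C_4)$, the probability that $S$ is small is at most twice the probability that smallness varies over the cube. By symmetry, each edge of the cube is distributed as a uniform split followed by a uniform swap. Apply $(C_1)$ and a union bound over the at most $q2^q$ edges. ∎

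### C.2 Rigidity of Closed Subspaces

**Summary.** We project each polynomial onto its least closed subspace. Along any circle in $\mathcal L$, this operation attains equality in Wirtinger's inequality, which forces it to be linear.

*Proof of Theorem 3.3.* Choose $J$ with $\mathcal L\subset\mathcal P$.

$(C_1)$ *The least closed subspace is the range of a polynomial matrix.* For $G\in\mathcal P$, let $H_j$ be the tensor $\nabla^jG(0)$, flattened to an $r\times r^{j-1}$ matrix. For positive semidefinite $M$ define
$$\mathcal T(M)=M+\sum_{\substack{1\le i\le t,\ j\ge0\\ i+j\le J}}H_{i+j}\big(I^{\otimes(i-1)}\otimes M^{\otimes j}\big)H_{i+j}^\top . \tag{5}$$
Let $U$ be the range of $M$. The range $U^+$ of $\mathcal T(M)$ is spanned by $U$ and the vectors
$$\nabla^{i+j}G(0)[\,\cdot\,,a_1,\dots,a_{i-1},u_1,\dots,u_j],\qquad a_\ell\in\mathbb R^r,\ u_\ell\in U .$$
Splitting each $a_\ell$ along $U\oplus U^\perp$ shows that $U$ is closed exactly when $U^+=U$.

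The operation $U\mapsto U^+$ is monotone. Put $M_0=0$ and $M_{\ell+1}=\mathcal T(M_\ell)$. The ranges stabilize within $r$ steps, so the range $U(G)$ of $M_r$ is the least closed subspace. The entries of $M_r$ are polynomials in $G$. Also $U(\lambda G)=U(G)$ for $\lambda\neq0$.

$(C_2)$ *The projection onto $U(G)$ is rational.* Let $\rho<r$ be the maximal rank of $M_r$ on $\mathcal L$. Write its characteristic polynomial as $\lambda^{r-\rho}\chi_G(\lambda)$. The set $\mathcal L^\circ=\{G\in\mathcal L:\chi_G(0)\ne0\}$ is open and dense, and it is the set where the rank equals $\rho$. On it, the projection onto $U(G)$ is
$$P(G)=I-\chi_G(M_r)/\chi_G(0).$$
Define $\Pi G=G\circ P(G)$ on $\mathcal L^\circ$. This map is rational and homogeneous of degree one.

$(C_3)$ *A differential identity holds on circles.* Fix $G^{0}\in\mathcal L^\circ$ and $G^{1}\in\mathcal L$, and put $G_\phi=\cos\phi\,G^{0}+\sin\phi\,G^{1}$. The entries of $P_\phi=P(G_\phi)$ are bounded ratios of trigonometric polynomials. They therefore extend smoothly over the finitely many exceptional angles, and $P_{\phi+\pi}=P_\phi$. Set
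$$F_\phi=G_\phi\circ P_\phi,\qquad E_\phi=G_\phi-F_\phi .$$

Since $t\ge2$, the polynomial $E_\phi$ and its first two derivatives vanish on the range of $P_\phi$. Writing $n=(I-P_\phi)\xi$, Taylor's formula gives
$$E_\phi(\xi)=\tfrac12\int_0^1(1-s)^2\,\nabla^3E_\phi(P_\phi\xi+sn)[n,n,n]\,ds .$$
Differentiate twice in $\phi$, with $\xi$ fixed. Every resulting term retains an undifferentiated factor $n$. Thus $E''_\phi$ vanishes on the range of $P_\phi$.

Since $G''_\phi+G_\phi=0$, we have $F''_\phi+F_\phi=-(E''_\phi+E_\phi)$, which also vanishes on that range. By $(P_2)$,
$$\langle F_\phi,\;F''_\phi+F_\phi\rangle=0. \tag{6}$$

$(C_4)$ *The map $\Pi$ is linear.* We have $F_{\phi+\pi}=-F_\phi$, so the Fourier series $F_\phi=\sum_\ell\hat F_\ell e^{i\ell\phi}$ contains only odd frequencies. Integrating (6) over the circle gives
$$\sum_{\ell\text{ odd}}(1-\ell^2)\|\hat F_\ell\|^2=0 .$$
Only $\ell=\pm1$ can occur. Hence $F_\phi=\cos\phi\,F_0+\sin\phi\,F_{\pi/2}$.

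By homogeneity, $\Pi(G^{0}+sG^{1})$ is affine in $s$ near zero. All second derivatives of the rational map $\Pi$ therefore vanish. Being homogeneous, it extends to a linear map on $\mathcal L$. For any $G\in\mathcal L$, approximate $G$ from $\mathcal L^\circ$ and pass to a convergent subsequence of the projections. This proves part 3.

$(C_5)$ *There is a common subspace.* Fix $G^{0}\in\mathcal L^\circ$, $v\perp U(G^{0})$ and $G\in\mathcal L$. For small $s$ put $v_s=(I-P(G^{0}+sG))v$. Then
$$\partial_{v_s}(\Pi G^{0}+s\,\Pi G)=0,\qquad\partial_v\Pi G^{0}=0 .$$
Apply $\partial_v$ to the first identity, divide by $s$, and let $s\to0$. This gives $\partial_v^2\,\Pi G=0$.

Let $N$ be the span of all such $v$, over all $G^{0}\in\mathcal L^\circ$. It is nonzero because $\rho<r$. Put $U_0=N^\perp$. Choose a basis of $N$ from these vectors $v$. Any product of $r+1$ derivatives along basis vectors repeats one of them, and so annihilates $\Pi G$. This proves part 2.

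For $G\in\mathcal L^\circ$, all derivatives of $G-\Pi G$ of order at most $t$ vanish on $U(G)$, which contains $U_0$. By continuity they vanish on $U_0$ for every $G\in\mathcal L$. This proves part 1. ∎

### C.3 Label Leakage

**Summary.** Rigidity and visibility show that $p(G)=\det M_r$ satisfies the hypothesis of Lemma 3.2. The iteration (5) then spans the label factor on most splits, and it can be estimated from unlabeled inputs.

*Proof of Theorem 3.1.*

$(C_1)$ *A bounded function cannot resemble a nonconstant polynomial.* There are $J\ge\max(J_0,t)$ and $0<\beta<\gamma/2$ with the following property. Suppose $|f|\le1$, and suppose $F\in\mathcal P$ has degree at most $r$ in the variables of a subspace $N$ and satisfies $\|F-\mathcal Bf\|\le\beta$. Then the part of $F$ with total degree at most $J_0$ and positive degree in $N$ has norm less than $\gamma/2$.

If not, take counterexamples with $J\to\infty$ and $\beta\to0$. After rotating and passing to a subsequence, $N$ is fixed and the functions converge weakly in $L^2$ to some $f$ with $|f|\le1$. Every Hermite coefficient of $f$ with degree above $r$ in $N$ vanishes. So, for almost every value of the other variables, $f$ is a bounded polynomial on $N$, and hence constant on $N$. But the finitely many coefficients of total degree at most $J_0$ and positive degree in $N$ still have norm at least $\gamma/2$. This is a contradiction.

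$(C_2)$ *The hypothesis of Lemma 3.2 holds.* Use these $J$ and $\beta$. Let $f_c$ be the density of $x_2$ given $y=c$, relative to the Gaussian, and put $G_c=\mathcal Bf_c$. Jensen's inequality, applied to an orthonormal Hermite basis, gives $\operatorname{avg}_c\|G_c\|^2\le\dim\mathcal P$. Let $p(G)=\det M_r$, with $M_r$ as in Appendix C.2. Then $p(G)=0$ exactly when $G$ has a proper closed subspace.

Suppose $p$ vanishes on an affine space $\mathcal A$ with $\operatorname{avg}_c\operatorname{dist}(G_c,\mathcal A)\le\beta$. The zero set of $p$ is topologically closed and invariant under scaling, so it contains the linear span $\mathcal L$ of $\mathcal A$. Take $U_0$ and $\Pi$ from Theorem 3.3. Take $h\in\mathcal H_{U_0}(t,J_0)$ from Definition 2.2.

Let $s_c$ be the sign of $\mathbb E[h\mid y=c]$, and put $f=\mathbb E[s_y\mid x_2]$. Then
$$|f|\le1,\qquad\mathcal Bf=\operatorname{avg}_cs_cG_c,\qquad\langle\mathcal Bf,\mathcal Bh\rangle\ge\gamma .$$
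Some $G\in\mathcal L$ lies within $\beta$ of $\mathcal Bf$. Part 1 of Theorem 3.3 gives
$$\langle\Pi G,\mathcal Bh\rangle=\langle G,\mathcal Bh\rangle\ge\gamma-\beta>\gamma/2 .$$
By part 3 and $(P_2)$, $\Pi G$ lies within $\beta$ of $\mathcal B(\mathbb E[f\mid Px_2])$, and this conditional expectation is bounded by one. Together with part 2, this contradicts $(C_1)$.

Lemma 3.2 now gives $p(G_S)\ge K^{-C}$ outside the stated fraction of splits, where $G_S=\operatorname{avg}_{c\in S}G_c$. Call the remaining splits good. Since $\|M_r\|\le C$, a good split satisfies
$$\lambda_{\min}(M_r)\ge K^{-C}. \tag{7}$$

$(C_3)$ *The iteration can be run in $\mathbb R^d$.* Under the ID distribution, the nuisance is still an independent standard Gaussian. Hence $\mathbb E_{\rm ID}\mathrm{He}_j(x)$ is the image of $\nabla^jG_S(0)$ under $(W^\top)^{\otimes j}$. With these tensors, (5) produces the matrices $W^\top M_\ell W$.

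The tensors have bounded Frobenius norm. So $\mathcal T$ is Lipschitz in operator norm on bounded sets, with a constant independent of $d$.

Start from $\hat M_0=0$. At step $\ell$, estimate $\mathcal T(\hat M_\ell)$ from fresh inputs, symmetrize, and take the nearest positive semidefinite matrix of rank at most $r$. This truncation at most doubles the distance to $W^\top M_{\ell+1}W$. If every estimate has error at most $\zeta\le1$, then
$$\|\hat M_r-W^\top M_rW\|\le C\zeta .$$
By (7), the projection onto the top $r$ eigenvectors of $\hat M_r$ is within $K^C\zeta$ of $W^\top W$.

$(C_4)$ *Each step needs $\tilde O(d^{t/2})$ inputs.* Write $\hat M_\ell=\sum_{a\le r}u_au_a^\top$, with $\|u_a\|\le C$. Then $\mathcal T(\hat M_\ell)-\hat M_\ell$ is a sum of boundedly many matrices $QQ^\top$, where $Q=\mathbb E_{\rm ID}X$ and
$$X=\mathrm{He}_{i+j}(x)[u_{a_1},\dots,u_{a_j},\cdot\,]$$
is flattened to a $d\times d^{i-1}$ matrix, with $i\le t$. We estimate $QQ^\top$ by $(Q+Z)(Q+Z')^\top$, where $Q+Z$ and $Q+Z'$ are independent averages of $n\ge d$ copies of $X$.

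The ID density is at most $4/3$ times the Gaussian density. For a fixed matrix $B$ and $Y=XB^\top$, property $(P_3)$ therefore gives
$$\|\mathbb EYY^\top\|\le C\|B\|_F^2,\qquad\|\mathbb EY^\top Y\|\le Cd\|B\|^2,\qquad\mathbb E\max_{a\le n}\|Y_a\|_F^2\le(C\log n)^{J}d\,\|B\|_F^2 .$$
Suppose $B$ has at most $d^t$ rows, and put $\lambda=C(\log n)^C$. Theorem B.2 yields
$$\mathbb E\|ZB^\top\|\le\lambda\big(\|B\|_F+\sqrt d\,\|B\|\big)/\sqrt n. \tag{8}$$

Taking $B=I$ and using $t\ge2$ gives $\mathbb E\|Z\|\le2\lambda d^{(t-1)/2}/\sqrt n$. Also $\mathbb E\|Z\|_F\le Cd^{t/2}/\sqrt n$. The same bounds hold for $Z'$. Apply (8) with $B=Q$, and then conditionally on $Z'$ with $B=Z'$. We obtain
$$\mathbb E\big\|(Q+Z)(Q+Z')^\top-QQ^\top\big\|\le C\lambda^2\Big(\sqrt{d/n}+d^{t/2}/n\Big).$$
Markov's inequality and $(C_3)$ prove part 1.

$(C_5)$ *Accurate features give an accurate detector.* Suppose we have features
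$$z=Rx_2+b+e\in\mathbb R^r,\qquad\|R\|,\|R^{-1}\|\le2,\qquad\mathbb E\|e\|^2\le\theta^2, \tag{9}$$
where $R$ and $b$ are fixed and the expectation is over the full population. Draw $n_0$ fresh ID inputs. Accept a test input if its features lie within $\tau/4$ of the features of one of them.

Any $r$-dimensional feature with bounded ID variance lies in a ball of radius $C/\sqrt\varepsilon$ with probability at least $1-\varepsilon/4$. Partition this ball into $(C/\tau\sqrt\varepsilon)^r$ cells of diameter at most $\tau/4$. The expected mass of the cells containing no training point is at most the number of cells divided by $n_0$. So $n_0=(1/\varepsilon\tau)^C$ makes the ID rejection probability at most $\varepsilon/2$.

Now consider an OOD input whose label factor is farther than $\tau$ from the ID support. It can be accepted only if it, or some training input, has $\|e\|\ge\tau/8$. This has probability at most $Cn_0\theta^2/\tau^2$, which is at most $\varepsilon/2$ when $\theta=(\varepsilon\tau)^{C'}$ for a large enough constant $C'$.

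Orthonormal coordinates on the subspace from part 1 satisfy (9), with $\theta$ at most $\sqrt r$ times the projection error. Running part 1 at accuracy $\theta/\sqrt r$ proves part 2. ∎

*Proof of Corollary 3.4.* Take $t=\max(2,k^\star)$. The first part of $(C_2)$ holds for every $K$, and shows that $p$ does not vanish identically on the span of the $G_c$. Its zero set is invariant under scaling. Hence $w\mapsto p(\sum_cw_cG_c)$ is a nonzero polynomial on the simplex. Where it is nonzero, $M_r$ is positive definite and does not depend on $d$. The reweighted density is at most $K$ times the Gaussian density. Steps $(C_3)$ and $(C_4)$ now apply, with constants depending on $w$ and the law of $(x_2,y)$. ∎

### C.4 Leakage Without Gaussianity

**Summary.** After a random split, a random contraction of the cumulants is nonsingular on the label factor. The full contraction is block diagonal, and its eigenvectors separate the two factors.

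*Proof of Theorem 3.5.* We choose a large $\Lambda$, then a large even $T\ge\max(t,4)$, and then a small $\beta$. Let $m_c$ list the moments of $x_2$ given $y=c$, of orders $1$ through $T$. Subgaussianity and Jensen's inequality give $\operatorname{avg}_c\|m_c\|^2\le C$.

The cumulant tensors $\kappa_j(m)$ are polynomials in a moment vector $m$. For independent standard Gaussian tensors $g_j$ of order $j-2$, define
$$M(m;g)=\sum_{j=3}^T\kappa_j(m)[\,\cdot\,,\cdot\,,g_j],\qquad p(m)=\mathbb E_g\big(\det M(m;g)\big)^2 .$$
Suppose $p$ vanishes on an affine space $\mathcal A$ with $\operatorname{avg}_c\operatorname{dist}(m_c,\mathcal A)\le\beta$. Steps $(C_1)$ to $(C_3)$ derive a contradiction.

$(C_1)$ *In some direction, the cumulants and their derivatives vanish.* For each $m\in\mathcal A$, the matrix $M(m;g)$ is singular for all $g$. Apply $(P_4)$ at a $g$ of maximal rank. This gives a unit vector $v$ with $\kappa_j(m)[v,v,\cdot\,]=0$ for $3\le j\le T$.

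Let $\Gamma(m)$ be the symmetric matrix on $\bigoplus_{i=2}^{T/2}(\mathbb R^r)^{\otimes i}$ whose $(i,i')$ block is $\kappa_{i+i'}(m)$. Each $v^{\otimes i}$ lies in its kernel. Wherever $\Gamma$ has maximal rank on $\mathcal A$, a second use of $(P_4)$ gives
$$\kappa_j(m)[v^{\otimes j}]=0\ \ (3\le j\le T),\qquad\partial_\delta\kappa_j(m)[v^{\otimes j}]=0\ \ (4\le j\le T) \tag{10}$$
for all directions $\delta$ parallel to $\mathcal A$. Such points are dense, and the sphere is compact. Hence every $m\in\mathcal A$ has a unit vector $v$ satisfying (10). Fix $m\in\mathcal A$ within $\beta$ of $\operatorname{avg}_cm_c$, together with its $v$.

$(C_2)$ *The higher Hermite moments of the classes are small.* Put $z=\langle v,x_2\rangle$ and $h_{c,j}=\mathbb E[\mathrm{He}_j(z)\mid y=c]$. Let $\Phi_m(s)$ be the formal moment generating series of $m$ along $v$. By (10) and the normalization of $x_2$, its coefficients through order $T$ are within $O(\beta)$ of those of $e^{s^2/2}$.

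The derivative in (10) is $j!$ times the coefficient of $s^j$ in $(\partial_\delta\Phi_m)/\Phi_m$. It therefore equals the change in the mean of $\mathrm{He}_j(z)$ along $\delta$, up to $O(\beta\|\delta\|)$. Take $m+\delta$ to be the point of $\mathcal A$ nearest to $m_c$, and average over $c$. This gives
$$\operatorname{avg}_c|h_{c,j}|=O(\beta)\ \ (4\le j\le T),\qquad|\operatorname{avg}_ch_{c,j}|=O(\beta)\ \ (1\le j\le3). \tag{11}$$

$(C_3)$ *Positivity controls the first three moments.* Since $T$ is even, the polynomial
$$f_\lambda(z)=e^{-\lambda^2/2}\sum_{j=0}^T(\lambda z)^j/j!$$
is positive. As $T\to\infty$, its coefficient of $\mathrm{He}_j$ tends to $\lambda^j/j!$. For $j\le3$, the quantity $\operatorname{avg}_c|h_{c,j}|$ is bounded in terms of $\sigma$ alone.

Put $R_c(\lambda)=\sum_{j=1}^3h_{c,j}\lambda^j/j!$. Choose $T$ large and then $\beta$ small. By (11), for each $\lambda\in\{\Lambda,2\Lambda,3\Lambda\}$,
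$$0\le\mathbb E[f_\lambda(z)\mid y=c]=1+R_c(\lambda)+e_c,\qquad\operatorname{avg}_c|e_c|\le1,\qquad|\operatorname{avg}_cR_c(\lambda)|\le1 .$$
These nonnegative expectations have average at most 3. So $\operatorname{avg}_c|R_c(\lambda)|\le5$.

Interpolating at the three values of $\lambda$ gives $\operatorname{avg}_c|h_{c,j}|\le C_0/\Lambda$ for $1\le j\le3$, with $C_0$ absolute. By (11), the same bound holds for $4\le j\le t$ when $\beta$ is small. Expanding $z^j$ in Hermite polynomials contradicts (1) once $\Lambda$ is large in terms of $t$ and $\gamma$.

Lemma 3.2 now gives $p(m_S)\ge K^{-C}$ outside the stated fraction of splits. By Chebyshev's inequality, the ID covariance of $x_2$ lies between $I/2$ and $2I$ outside a further fraction $O(1/K)$. Fix a split with both properties.

$(C_4)$ *The two factors have separated spectra.* Center and whiten the ID distribution of $x$, and form the same random contraction in $\mathbb R^d$. Filtering preserves the independence of the factors, so their mixed cumulants vanish. Up to a rotation, the contraction is $M^{(1)}\oplus M^{(2)}$. The two blocks use disjoint entries of the Gaussian tensors and are independent.

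Whitening acts on $x_2$ by a map with bounded norm and bounded inverse. Hence $\|\det M^{(2)}\|_{L^2}\ge K^{-C}$. For any fixed $\lambda$, the polynomial $\det(M^{(2)}-\lambda I)$ has top homogeneous part $\det M^{(2)}$. It has boundedly many variables, so its $L^2$ norm is also at least $K^{-C}$.

If $M^{(2)}$ has an eigenvalue within $\zeta$ of $\lambda$, then
$$|\det(M^{(2)}-\lambda I)|\le\zeta\big(2\|M^{(2)}\|+\zeta\big)^{r-1}.$$
We have $\mathbb E\|M^{(2)}\|\le C$. Apply Markov's inequality, Theorem B.3, and a union bound over the eigenvalues of $M^{(1)}$. With probability at least $1-\varepsilon/4$, the two spectra are at distance at least $\zeta=(\varepsilon/dK)^C$.

$(C_5)$ *Sampling and detection.* Empirical whitening is equivariant, up to rotation, under invertible linear maps. Its accuracy thus does not depend on $A$. By subgaussianity, $\mathrm{poly}(d/\varepsilon\eta)$ inputs estimate the contraction within $\eta$, with probability at least $1-\varepsilon/4$.

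For $\eta<\zeta/4$, exactly $r$ empirical eigenvalues lie within $\eta$ of the spectrum of $M^{(2)}$. Each corresponding unit eigenvector has a component of norm at most $2\eta/\zeta$ in the nuisance block. So some $r$ of the $d$ empirical eigenvector coordinates satisfy (9), for any prescribed inverse polynomial $\theta$.

Run the nearest neighbor test of Appendix C.3 on every set of $r$ coordinates, and accept only if all tests accept. Choose $n_0$ so that each test rejects ID inputs with probability at most $\varepsilon/(2d^r)$, and then choose $\theta$ small enough. A union bound controls the ID error. The test on the correct coordinates controls the OOD error. ∎

### C.5 Computational Label Blindness

**Summary.** The chosen ID classes form a periodic set along the hidden direction. Membership in that set is pseudorandom, while each class lies on one side of the origin.

*Proof of Theorem 3.6.*

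$(C_1)$ *Construction.* Write $x_2=\langle v,x\rangle$. Choose $\theta$ so that
$$\Omega=\{z:\operatorname{dist}(2\sqrt d\,z,\mathbb Z)\le\theta\}$$
has Gaussian measure $3/4$. Then $\theta\to3/8$ as $d\to\infty$. Cut $\Omega\cap(0,\infty)$ at quantiles into $3K/8$ classes of equal mass. Cut $(0,\infty)\setminus\Omega$ into $K/8$ classes in the same way. Reflect these sets to obtain the classes on the negative axis. Each class has mass $1/K$. Let $S^\star$ consist of the classes in $\Omega$.

Every class has a fixed sign, so $\mathbb E|\mathbb E[x_2\mid y]|=\sqrt{2/\pi}>3/4$. The class boundaries consist of two points in each period of length $1/(2\sqrt d)$, together with at most $K$ cut points. Their $\tau$-neighborhood has Gaussian measure $O((K+\sqrt d)\tau)$. This proves part 1.

$(C_2)$ *Labels suffice.* Every class mean is a multiple of $v$. The average norm of the ID class means is $\mathbb E[\,|x_2|\mid x_2\in\Omega]$, which is bounded below by an absolute constant. The longest empirical class mean therefore estimates $\pm v$ to any inverse polynomial accuracy from polynomially many labeled inputs. The nearest neighbor test of Appendix C.3, with $\tau$ a small multiple of $\varepsilon/(K+\sqrt d)$, proves part 2.

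$(C_3)$ *Unlabeled detection would break continuous LWE.* Suppose an unlabeled detector uses $n=\mathrm{poly}(d)$ inputs. Take $N=10(n+d)$ challenge samples $(x,b)$ with noise $s=N^{-2}$. Mark a sample as ID if $\operatorname{dist}(b,\mathbb Z)\le\theta$, and as OOD otherwise. With probability $1-o(1)$ there are enough samples of both kinds.

Train on $n$ inputs marked ID. Then test whether the learned score ranks one fresh input of each kind correctly, breaking ties at random.

If $b$ is independent and uniform, the marks are independent of the inputs, and the test succeeds with probability $1/2+o(1)$. In the other case, noise changes some mark with probability $O(Ns)=o(1)$. The success probability is then the detector's expected AUROC on $S^\star$, up to $o(1)$. By the continuous LWE assumption, these two probabilities differ by $o(1)$. This proves part 3. ∎
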